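# Polynomial-Time Importance Sampling for Upper Tails of PERT Networks and of Heavy-Tailed Monotone Multilinear Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Efficient importance samplers for heavy-tailed sums are mixtures over the ways in which the rare event can occur. In a network there may be exponentially many such ways. We construct a weighted particle scheme that does not enumerate them. It gives unbiased estimators of $p=P(Z>b)>0$ with any prescribed relative variance, where $Z$ is computed from independent inputs by a circuit with $s$ gates. Cost is counted in real operations and in evaluations of the input distribution and quantile functions.

If the circuit takes maxima of arbitrary quantities and nondecreasing functions of quantities with disjoint inputs, the expected cost is polynomial in $s$ and $\log(1/p)$ for all input laws. This covers the completion time of every acyclic PERT network with independent durations.

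If $Z$ is a multilinear polynomial in non-negative inputs, given by a monotone arithmetic circuit, the same holds with a factor $s^{O(1+\alpha)}$, provided the tail of $Z$, or of every input, decays no faster than a known power $\alpha$. For Pareto inputs the exponent must grow linearly in $\alpha$ under the randomized gap exponential time hypothesis, and without multilinearity the problem is NP-hard.

## 1 Introduction

Let $Z$ be a function of independent random variables $X_1,\dots,X_n$, and consider the problem of estimating $p=P(Z>b)$. Ordinary Monte Carlo needs on the order of $1/p$ samples to reach a fixed relative error. Importance sampling produces the event more often and compensates with weights, so that the resulting estimator $\hat p$ still has mean $p$. Its second moment cannot be less than $p^2$, and the aim is to achieve

$$E[\hat p^{\,2}]\le(1+\varepsilon^2)\,p^2 \tag{1.1}$$

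at moderate cost.

Dupuis, Leder and Wang [14] achieved this, as $b\to\infty$, for sums with regularly varying tails. Their sampler mixes over which summand is the large one. That summand is drawn from its conditional tail and has to cover a fixed fraction of the remaining distance to $b$. Related schemes treat sums [4, 18], several large jumps [9], maxima of sums of a few variables [19], and black-box losses [12]. These guarantees are asymptotic in the rarity of the event. They do not give a cost that is polynomial in the size of a general network.

Two examples show the difficulty. Attach an input $X_v$ to each vertex of a directed acyclic graph. Put $Y_v=X_v$ at the sources, and at the other vertices use one of the recursions

$$Y_v=X_v+\max_{u\to v}Y_u, \tag{1.2}$$

$$Y_v=X_v\sum_{u\to v}a_{uv}Y_u,\qquad a_{uv}>0. \tag{1.3}$$

The first gives completion times in a PERT network, last passage times, and departure times in tandem queues. The second gives partition functions of directed polymers and entries of products of random matrices. In both, any of exponentially many overlapping paths can make the output large.

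We show that (1.1) can nevertheless be reached in polynomial time. Let $s$ be the number of gates in a circuit that computes $Z$, assume $p>0$, and put $\ell\doteq\log_2(2/p)$.

* For *max circuits*, which include (1.2), the expected cost is $O(\varepsilon^{-2}s^3\ell^4\log(2s\ell))$. The independent inputs may have arbitrary laws (Theorem 3.5).

* For multilinear polynomials given by monotone arithmetic circuits, which include (1.3), suppose that the inputs are non-negative and that, for known $D$ and $\alpha$,
$$P(Z>b/c)\le Dc^{\alpha}P(Z>b)\quad\text{for all }c\ge1. \tag{1.4}$$
Then the same bound holds with an extra factor $O_\alpha(D^2s^{16\alpha})$ (Theorem 4.1). If each input satisfies the Potter bound used in [14], the cost is polynomial for every such polynomial and every threshold (Corollary 4.4).

* For iid Pareto inputs of index $\alpha\ge1$, a factor $s^{\Omega(\alpha)}$ is unavoidable under the randomized gap exponential time hypothesis. If degree five in each variable is allowed, approximating $p$ is NP-hard for every $\alpha>0$ (Theorem 5.1).

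Thus, under that hypothesis, the tail index determines the exponent of the complexity up to a constant factor.

The closest earlier results come from approximate counting. Exact computation for PERT networks is #P-hard [17]. Approximation schemes are known for a single sum of independent variables [21], with recent almost linear bounds for knapsack counting [10], and for longest paths in graphs of bounded treewidth with particular laws [2].

For Boolean problems, Arenas, Croquevielle, Jayaram and Riveros [3] gave a randomized approximation scheme for nondeterministic automata. It was followed by schemes for two-terminal reliability in acyclic graphs [1, 16] and by the scheme of Meel and de Colnet for decomposable Boolean circuits [24]. When every gate of a max circuit takes only polynomially many values, its threshold events can be encoded in that Boolean setting. Rounding general values to reach this case moves the threshold, which can change $p$ by an arbitrary factor. Sums of dependent terms, as in (1.3), are not covered by that encoding. To our knowledge, no polynomial-time relative-error scheme was known for (1.2) with general laws, or for (1.3) with Pareto inputs, on general acyclic graphs.

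Several ingredients are borrowed. Assigning each outcome to one canonical cause is due to Karp, Luby and Madras [20]. Reusing samples across a circuit, and controlling the resulting dependence by exchanging parts of a derivation tree, come from [3, 24]. Products of particle systems appear in [22], second moment bounds for unnormalized particle systems in [7], and sampling with probability inversely proportional to rank in [11].

Two steps are specific to the present argument. The first is a resampling rule whose conditional variance is quadratic in the current particle measure, so that the second moment estimate closes on itself at all thresholds at once. The second is an exchange inequality for dependent sums, which carries the fixed-fraction idea of [14] through a whole circuit.

Section 2 describes the circuits and the scheme. Section 3 contains the second moment analysis and its application to max circuits. Section 4 treats polynomials, and Section 5 gives the lower bounds. The operation count, and a pilot procedure that removes the need to know $p$, are in the Appendix.

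## 2 Problem setup

Let $X_1,\dots,X_n$ be independent real random variables, and let $\mu_I$ be the law of $(X_i)_{i\in I}$. A *circuit* is a list of gates $1,\dots,s$ in which children precede their parents. Gate $v$ has a non-empty *scope* $I_v\subset\{1,\dots,n\}$ and a value $Z_v$, which is a function of $(x_i)_{i\in I_v}$. There are four kinds of gate.

* An *input gate* has $I_v=\{i\}$, and $Z_v=x_i$ or $Z_v=-x_i$.
* A *unary gate* has one child $u$, with $I_v\supset I_u$ and $Z_v=g_v(Z_u)$, where $g_v$ is nondecreasing.
* A *join gate* has children $u,w$ with disjoint scopes. Here $I_v=I_u\cup I_w$ and $Z_v=g_v(Z_u,Z_w)$, where $g_v$ is Borel and nondecreasing in each argument.
* A *merge gate* has distinct children $u,w$ with $I_u=I_w=I_v$. Its value is $\max(Z_u,Z_w)$ or $Z_u+Z_w$.

A gate may have many parents. Equality of scopes at a merge gate is no restriction, since it can be arranged by inserting two unary identity gates. Inside probabilities, $Z_v$ stands for $Z_v(X)$. The output is $Z\doteq Z_s(X)$.

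A *max circuit* is one in which every merge gate is a maximum. The recursion (1.2) is a max circuit of size linear in the size of the graph, because $X_v$ does not enter the values at the predecessors of $v$. The sum $X_1+\dots+X_n$ is a max circuit with no merge gates.

A *polynomial circuit* has non-negative inputs, input gates $x_i$, identity unary gates, product join gates and sum merge gates. For such circuits all coordinates range over $[0,\infty)$.

**Remark 2.1** A monotone arithmetic circuit is built from variables and positive constants by binary additions and multiplications. If it computes a non-constant multilinear polynomial, it can be converted to a polynomial circuit of proportional size. Delete the gates that do not feed the output, and evaluate the constant subcircuits. Since nothing cancels, the two factors at a product gate have no variable in common. Now replace each use of a constant by a new degenerate input. That input has a single parent, which depends on a true variable, so the scopes at product gates remain disjoint.

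**Remark 2.2** We charge unit cost for real arithmetic, comparisons, exponentials, logarithms and uniform random numbers. We also charge unit cost for evaluating $g_v$, $P(X_i\ge z)$, $P(X_i\le z)$, or a quantile of $X_i$. The access to the inputs is essentially that required in [14].

### 2.1 A parameterized family of particle schemes

A *trace* from $v$ is a tree obtained by starting at $v$ and repeatedly following the child of a unary gate, both children of a join gate, and one child of a merge gate. Scopes are non-empty and split at join gates. Hence:

> **(T)** No gate occurs twice in a trace. Two gates of a trace have disjoint scopes unless one lies below the other in that trace.

Let $\Omega_v$ be the set of pairs $\omega=(x,\tau)$, where $x\in\mathbb R^{I_v}$ and $\tau$ is a trace from $v$. We write $Z_v(\omega)=Z_v(x)$. For $u$ in $\tau$, let $\omega|u\in\Omega_u$ be the part of $\omega$ at and below $u$. For unary, join and merge gates, $\Omega_v$ is identified with $\Omega_u\times\mathbb R^{I_v\setminus I_u}$, with $\Omega_u\times\Omega_w$, and with the disjoint union of $\Omega_u$ and $\Omega_w$, respectively.

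A *selection rule* gives each merge gate $v$ two non-negative measurable functions $\rho_{v,u},\rho_{v,w}$ of $x\in\mathbb R^{I_v}$, with sum one. For fixed $x$, choosing children independently with these probabilities produces a *random trace*. We also fix measurable functions $\kappa_v$ on $\Omega_v$ such that

$$0\le\kappa_v(x,\tau)\le\rho_{v,u}(x)\quad\text{when $\tau$ passes from $v$ to its child $u$.} \tag{2.1}$$

The scheme is determined by $\kappa$, a number $N\ge2$ and an integer $L\ge1$. Put $\delta\doteq2^{-L}$. For $v=1,\dots,s$ we construct a finitely supported random measure $\eta_v$ on $\Omega_v$, using fresh randomness at each gate.

* Form the finite measure
$$\xi_v\doteq\begin{cases}\mu_{I_v}&\text{at an input gate},\\ \eta_u\otimes\mu_{I_v\setminus I_u}&\text{at a unary gate},\\ \eta_u\otimes\eta_w&\text{at a join gate},\\ \kappa_v\cdot(\eta_u+\eta_w)&\text{at a merge gate}.\end{cases}$$
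* Let $T_v(\omega)\doteq\delta\vee\xi_v\{\omega':Z_v(\omega')\ge Z_v(\omega)\}$.
* Draw a Poisson process on $\Omega_v$ with intensity $N\xi_v(d\omega)/T_v(\omega)$. Give each of its points $\omega$ the weight $T_v(\omega)/N$. The resulting weighted measure is $\eta_v$.

Thus the weight of a particle is proportional to the estimated probability of a value at least as large as its own. At an input gate with a continuous law, the points are drawn from a mixture of conditional tails, as in [14]. At the other gates the conditional tails are unknown, and the particles stand in for them.

Let $\mathcal F_k$ be generated by the randomness used at gates $1,\dots,k$. The mean and variance formulas for a Poisson process give, for bounded $f$,

$$E[\eta_v(f)\mid\mathcal F_{v-1}]=\xi_v(f),\qquad \operatorname{var}(\eta_v(f)\mid\mathcal F_{v-1})=\frac1N\int f^2\,T_v\,d\xi_v. \tag{2.2}$$

The measures $\xi_v$ and $\eta_v$ use randomness only from gates whose scopes are contained in $I_v$. Therefore:

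> **(I)** The pair $(\xi_v,\eta_v)$ is independent of the family $\{\eta_u:I_u\cap I_v=\emptyset\}$.

In particular, the two factors at a join gate are independent. Induction on $v$ gives $E\xi_v=E\eta_v=\nu_v$, where

$$\nu_v(dx,\tau)=\mu_{I_v}(dx)\prod_{\text{merge gates }u\text{ of }\tau}\kappa_u\big((x,\tau)|u\big). \tag{2.3}$$

By (2.1), the product is at most the probability that the random trace equals $\tau$. So the $x$-marginal of $\nu_v$ is at most $\mu_{I_v}$, with equality when $\kappa=\rho$.

## 3 Near optimality for max circuits

We first bound the second moment for any circuit in terms of a deterministic inequality. We then verify that inequality for max circuits.

### 3.1 A second moment analysis

A *half-line* is a set $U$ of the form $[t,\infty)$, $(t,\infty)$ or $\mathbb R$. For $0\le k\le s$, a *pinning at stage $k$* is a family $a=(\omega_u)_{u\in A}$ with $\omega_u\in\Omega_u$, where $A\subset\{k+1,\dots,s\}$ consists of gates with pairwise disjoint scopes. The set $A$ may be empty.

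Fix a gate $r$. Take a trace from $r$ and delete everything strictly below its gates in $A\cup\{1,\dots,k\}$. Let $\Sigma(r,k,A)$ be the set of trees so obtained that contain every gate of $A$. By (T), the leaves of such a tree $\sigma$ have disjoint scopes.

We associate with $\sigma$ a product measure $m_\sigma$ on $\Omega_r$. It has the unit mass at $\omega_u$ for each leaf $u\in A$, the factor $\eta_u$ for each leaf $u\le k$, and the original law for each remaining coordinate of $I_r$. Let $\kappa_\sigma(\omega)$ be the product of $\kappa_v(\omega|v)$ over the merge gates $v$ of $\sigma$ that are not leaves. Define

$$H^k_{r,U}(a)\doteq\sum_{\sigma\in\Sigma(r,k,A)}\int 1_{\{Z_r\in U\}}\,\kappa_\sigma\,dm_\sigma .$$

This is the mass that reaches $\{Z_r\in U\}$ through the pinned particles when only the first $k$ gates are resampled. The quantity $H^0$ is deterministic, and

$$H^{k-1}_{k,U}(\emptyset)=\xi_k(Z_k\in U),\qquad H^k_{k,U}(\emptyset)=\eta_k(Z_k\in U). \tag{3.1}$$

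**Proposition 3.1** *For each gate $v$, let $G_v:\mathbb R\to[\delta,1]$ be nonincreasing with $G_v(z)\ge P(Z_v\ge z)$, and put $G_v(U)\doteq\sup_{z\in U}G_v(z)$. Suppose there is $K\ge1$ such that, for all gates $r$, half-lines $U$ and pinnings $a$ at stage $0$,*

$$H^0_{r,U}(a)\le\Phi_{r,U}(a)\doteq\frac{K^{|A|}\,G_r(U)}{\prod_{u\in A}G_u(Z_u(\omega_u))}. \tag{3.2}$$

*If $N\ge18K^2Ls$, then for every half-line $U$,*

$$E\big[\eta_s(Z_s\in U)^2\big]\le e^{12K^2Ls/N}\,G_s(U)^2\le2\,G_s(U)^2 .$$

We call (3.2) the *exchange inequality*. Two lemmas prepare the proof. The first isolates the effect of one resampling step. The subscripts $r,U$ are omitted when they are fixed.

**Lemma 3.2** *Let $k\ge1$ and let $a$ be a pinning at stage $k$. If $I_k$ meets the scope of a gate in $A$, then $H^k(a)=H^{k-1}(a)$. Otherwise, write $(a,\omega)$ for the pinning at stage $k-1$ that also pins $\omega\in\Omega_k$, and put $\psi(\omega)\doteq E[H^{k-1}(a,\omega)^2]$. Then*

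$$E[H^k(a)^2]=E[H^{k-1}(a)^2]+\frac1N\,E\int\psi\,T_k\,d\xi_k .$$

**Proof.** Trees that do not contain $k$ contribute equally to $H^k(a)$ and $H^{k-1}(a)$. If a tree in $\Sigma(r,k,A)$ contains $k$, then $k$ is a leaf, so its scope is disjoint from the scopes of the gates in $A$. The trees of $\Sigma(r,k-1,A)$ that contain $k$ arise from these by continuing one step below $k$, or are the same trees if $k$ is an input gate. This proves the first assertion.

In the other case, the trees of $\Sigma(r,k,A)$ that contain $k$ are exactly the members of $\Sigma(r,k-1,A\cup\{k\})$. Their contribution to $H^k(a)$ is $\int H^{k-1}(a,\omega)\,\eta_k(d\omega)$. At stage $k-1$, any child of $k$ that is reached is a leaf and carries its particle measure. Summing and integrating over the step below $k$ therefore produces $\xi_k$ in place of $\eta_k$. Hence

$$H^k(a)-H^{k-1}(a)=\int H^{k-1}(a,\omega)\,(\eta_k-\xi_k)(d\omega).$$

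Both $H^{k-1}(a)$ and the integrand are $\mathcal F_{k-1}$-measurable, and the integrand is almost surely bounded in $\omega$. By (2.2),

$$E[H^k(a)^2\mid\mathcal F_{k-1}]=H^{k-1}(a)^2+\frac1N\int H^{k-1}(a,\omega)^2\,T_k(\omega)\,\xi_k(d\omega).$$

Every tree contributing to $H^{k-1}(a,\cdot)$ has $k$ as a leaf. This random function therefore involves only measures $\eta_u$ with $I_u\cap I_k=\emptyset$. By (I) it is independent of $\xi_k$, and hence of $T_k\xi_k$. Taking expectations gives the result. ■

**Lemma 3.3** *Suppose that $E[\xi_k(Z_k\in U)^2]\le2G_k(U)^2$ for every half-line $U$. Then*

$$E\int\frac{T_k}{G_k(Z_k)^2}\,d\xi_k\le12L .$$

**Proof.** For $0\le j<L$ let $U_j\doteq\{z:G_k(z)\le2^{-j}\}$, which is empty or a half-line. Put $S_j\doteq\xi_k(Z_k\in U_j)$. For any half-line $U$ we have

$$P(Z_k\in U)=\sup_{z\in U}P(Z_k\ge z)\le G_k(U).$$

Thus $ES_j\le2^{-j}$ by (2.3), and $ES_j^2\le2\cdot4^{-j}$ by assumption.

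For every $\omega$ there is $j<L$ with $2^{-j-1}\le G_k(Z_k(\omega))\le2^{-j}$. For that $j$ we have $T_k(\omega)\le S_j+\delta$. The expectation in the lemma is therefore at most

$$\sum_{j<L}4^{j+1}E[S_j(S_j+\delta)]\le\sum_{j<L}4^{j+1}\big(2\cdot4^{-j}+\delta2^{-j}\big)\le12L.\qquad■$$

**Proof of Proposition 3.1.** Let $\lambda\doteq1+12K^2L/N$, so that $\lambda^s\le e^{12K^2Ls/N}\le e^{2/3}<2$. We prove by induction on $k$ that

$$E[H^k_{r,U}(a)^2]\le\lambda^k\,\Phi_{r,U}(a)^2 \tag{3.3}$$

for all $r$, all $U$ and all pinnings $a$ at stage $k$. The case $k=0$ is (3.2).

Assume (3.3) at stage $k-1$. Taking $r=k$ and $A=\emptyset$, and using (3.1), gives the hypothesis of Lemma 3.3.

Now let $r,U,a$ be arbitrary. In the first case of Lemma 3.2 there is nothing to prove. In the second, the induction hypothesis for $(a,\omega)$ gives

$$\psi(\omega)\le\lambda^{k-1}\,\Phi_{r,U}(a)^2\,\frac{K^2}{G_k(Z_k(\omega))^2}.$$

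The two lemmas then yield

$$E[H^k_{r,U}(a)^2]\le\lambda^{k-1}\Phi_{r,U}(a)^2\Big(1+\frac{12K^2L}{N}\Big),$$

which is (3.3). The proposition is the case $k=r=s$, $A=\emptyset$. ■

### 3.2 The exchange inequality

We begin with a reduction that is valid for every circuit. Fix $r$, $U$ and a pinning $a$ at stage $0$. We may assume that $\Sigma(r,0,A)$ is non-empty, since otherwise $H^0=0$.

Write $z_u\doteq Z_u(\omega_u)$, let $x_A$ denote the pinned coordinates, and let $J\doteq I_r\setminus\bigcup_{u\in A}I_u$. Each $m_\sigma$ integrates the same variable $y\in\mathbb R^J$ against $\mu_J$. For fixed $y$, (2.1) bounds $\kappa_\sigma$ by the probability that the random trace for $(x_A,y)$, cut below $A$, equals $\sigma$. These events are disjoint, so $\sum_\sigma\kappa_\sigma\le1$. Consequently $H^0_{r,U}(a)\le\mu_J(B)$, where

$$B\doteq\{y:\ Z_r(x_A,y)\in U\text{ and }\kappa_\sigma>0\text{ for some }\sigma\in\Sigma(r,0,A)\}.$$

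Our functions will have the form $G_v=F_v\vee\delta$ with $0\le F_v\le1$. To prove (3.2), it is then enough to show that

$$\mu_J(B)\prod_{u\in A}F_u(z_u)\le K^{|A|}G_r(U). \tag{3.4}$$

Indeed, if every $F_u(z_u)\ge\delta$, then (3.4) gives (3.2) directly. If not, then $\prod_uG_u(z_u)\le\delta\le G_r(U)$, and so $\Phi_{r,U}(a)\ge1\ge H^0_{r,U}(a)$.

For a max circuit, let the selection rule choose the child with the larger value, with ties going to the first child. Take $\kappa=\rho$.

**Lemma 3.4** *For a max circuit, (3.2) holds with $K=1$ and $G_v(z)=P(Z_v\ge z)\vee\delta$.*

**Proof.** Let $y\in B$ and choose $\sigma$ with $\kappa_\sigma>0$. Replace $x_A$ by any $x_A'$ such that $Z_u(x_A')\ge z_u$ for all $u\in A$. We claim that $Z_v(x_A',y)\ge Z_v(x_A,y)$ for every gate $v$ of $\sigma$.

This holds at the pinned leaves by assumption. The other leaves are input gates whose coordinates have not changed. The inequality passes upward through unary and join gates by monotonicity. If $\sigma$ goes from a merge gate $v$ to its child $u$, then $u$ was the selected child, and

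$$Z_v(x_A',y)\ge Z_u(x_A',y)\ge Z_u(x_A,y)=Z_v(x_A,y).$$

This proves the claim, and hence $Z_r(x_A',y)\in U$. Since $J$ and the scopes $I_u$, $u\in A$, are disjoint,

$$\mu_J(B)\prod_{u\in A}P(Z_u\ge z_u)\le P(Z_r\in U)\le G_r(U).$$

This is (3.4). ■

**Theorem 3.5** *Let $Z$ be the output of a max circuit with $s$ gates and arbitrary independent inputs. Let $b\in\mathbb R$ and $p=P(Z>b)$.*

*(i) If $N\ge18Ls$, then $\hat p\doteq\eta_s(Z_s>b)$ is unbiased and*

$$E[\hat p^{\,2}]\le e^{12Ls/N}\,(p\vee2^{-L})^2 .$$

*(ii) If $p>0$ and $0<\varepsilon\le1$, there is an unbiased estimator that satisfies (1.1), uses no prior knowledge of $p$, and has expected cost*

$$O\big(\varepsilon^{-2}s^3\ell^4\log(2s\ell)\big),\qquad \ell=\log_2(2/p).$$

*The implied constant is absolute.*

**Proof.** Unbiasedness follows from (2.3) with $\kappa=\rho$. Since $G_s((b,\infty))=p\vee\delta$, the bound in (i) follows from Proposition 3.1 and Lemma 3.4. With $N=18Ls$, Lemma A.1 bounds the expected cost of one run by $O(s^3L^4\log(2sL))$. Lemma A.2 then gives (ii). ■

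In particular, the probability that an acyclic PERT network with independent durations misses a deadline has a fully polynomial randomized approximation scheme in this model of computation. No condition on the topology or on the laws of the durations is needed.

## 4 Importance sampling for multilinear polynomials

We now turn to polynomial circuits. No single child accounts for the value of a sum, so we select a child in proportion to its contribution:

$$\rho_{v,u}(x)\doteq Z_u(x)/Z_v(x).$$

If $Z_v(x)=0$, each child has probability $1/2$.

Let $\pi_{v,w}(x)$ be the probability that the random trace from $v$ contains $w$. By (T), the events of reaching $w$ from its different parents are disjoint. For given $v$ and $x$, all the numbers $\pi_{v,w}(x)$ can therefore be computed in $O(s)$ operations by one downward pass.

Put $\gamma\doteq s^{-2}$. Call a trace *good* for $x$ if $\pi_{v,w}(x)\ge\gamma$ whenever $v$ is a merge gate of the trace and $w$ lies below $v$ in the trace.

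**Importance sampling algorithm.**

* Run the scheme of Section 2.1 with
$$\kappa_v(x,\tau)\doteq\rho_{v,u}(x)\,1\{\pi_{v,w}(x)\ge\gamma\text{ for every gate }w\text{ of }\tau\},$$
where $u$ is the child of $v$ in $\tau$.
* For each particle $(x^j,\tau^j)$ of $\eta_s$, with weight $W_j$, draw independent random traces from the output gate for $x^j$ until a good one appears. Let $R_j$ be the number of draws.
* Return $\hat p\doteq\sum_jW_jR_j\,1\{Z_s(x^j)>b\}$.

The error is controlled by the quantity

$$p_\alpha\doteq\sup_{c\ge1}c^{-\alpha}P(Z>b/c).$$

Condition (1.4) says exactly that $p_\alpha\le Dp$.

**Theorem 4.1** *Let $Z$ be the output of a polynomial circuit with $s$ gates and arbitrary independent non-negative inputs. Let $b\ge0$, $\alpha\ge0$ and $p=P(Z>b)$.*

*(i) The estimator $\hat p$ is unbiased. If $N\ge18Ls^{1+8\alpha}$, then*

$$E[\hat p^{\,2}]\le12\,(p_\alpha\vee2^{-L})^2 .$$

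*(ii) If $p>0$, $0<\varepsilon\le1$, and (1.4) holds with known $D$ and $\alpha$, there is an unbiased estimator that satisfies (1.1) and has expected cost*

$$O_\alpha\big(\varepsilon^{-2}D^2s^{3+16\alpha}\ell^4\log(2s\ell)\big).$$

The tail condition concerns only the output. The inputs and the intermediate gates may have light tails.

**Remark 4.1** The number $\gamma$ plays the role of the fraction $a$ in [14]. A trace is retained only if each of its gates accounts for at least that share of every gate above it. The requirement is imposed on all such pairs because a bound for parents and children alone would deteriorate exponentially with the depth.

The next two lemmas establish the exchange inequality.

**Lemma 4.2** *Let $x,x'$ be non-negative configurations with $Z_u(x')\ge\theta Z_u(x)$, where $\theta\ge0$. If they agree on $I_v\setminus I_u$, then*

$$Z_v(x')\ge\theta\,\pi_{v,u}(x)\,Z_v(x).$$

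**Proof.** We use induction on $v$, noting that the hypothesis passes to the children of $v$. The assertion is clear if $v=u$ or if $u$ is not in the subcircuit below $v$. It passes unchanged through a unary gate.

At a product gate, $u$ belongs to the subcircuit of exactly one child $w$, and $\pi_{v,u}=\pi_{w,u}$. The scope of the other child is disjoint from $I_u$, so its value is the same at $x$ and $x'$. The assertion for $w$ thus gives the assertion for $v$.

At a sum gate, add the inequalities for the two children $w$ and use

$$\pi_{v,u}(x)Z_v(x)=\sum_w\pi_{w,u}(x)Z_w(x).\qquad■$$

**Lemma 4.3** *For a polynomial circuit, (3.2) holds with $K=s^{4\alpha}$ and $G_v=F_v\vee\delta$, where*

$$F_v(z)\doteq\sup_{c\ge1}c^{-\alpha}P(cZ_v\ge z).$$

**Proof.** The function $F_v$ is nonincreasing, and $P(Z_v\ge z)\le F_v(z)\le1$. Moreover,

$$P(cZ_r\in U)\le c^\alpha G_r(U)\qquad\text{for all }c\ge1. \tag{4.1}$$

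We verify (3.4). If $A$ is empty, it follows from (4.1) with $c=1$. Otherwise fix numbers $c_u\ge1$ for $u\in A$. Let $y\in B$ and choose $\sigma$ with $\kappa_\sigma>0$. Put $x=(x_A,y)$ and $x'=(x_A',y)$, where $x_A'$ is any configuration with $c_uZ_u(x_A')\ge z_u$ for all $u\in A$.

First,

$$\pi_{v,w}(x)\ge\gamma\quad\text{whenever $w$ is at or below $v$ in $\sigma$.} \tag{4.2}$$

For $w=v$ the probability is one. For $w\ne v$ and a merge gate $v$, the inequality follows from $\kappa_\sigma>0$. At a unary or product gate, $\pi_{v,w}$ equals the corresponding probability for the child leading to $w$, so induction applies.

For a gate $v$ of $\sigma$, let $A_v$ be the set of pinned leaves at or below $v$ in $\sigma$. We claim that, if $A_v\neq\emptyset$,

$$Z_v(x')\ge\gamma^{2|A_v|-1}\Big(\prod_{u\in A_v}c_u^{-1}\Big)Z_v(x). \tag{4.3}$$

The proof is by induction on $|A_v|$. Let $w$ be the lowest common ancestor of $A_v$ in $\sigma$. Then

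$$Z_w(x')\ge\gamma^{2|A_v|-2}\Big(\prod_{u\in A_v}c_u^{-1}\Big)Z_w(x).$$

If $|A_v|=1$, this is the assumption on $x_A'$. If $|A_v|\ge2$, then $w$ is a product gate whose children divide $A_v$ into two non-empty parts, and we multiply (4.3) for the two children.

By (T), the pinned leaves outside $A_v$ have scopes disjoint from $I_v$. Those in $A_v$ have scopes inside $I_w$. Hence $x$ and $x'$ agree on $I_v\setminus I_w$. Lemma 4.2 and (4.2) now give (4.3).

Put $c\doteq\gamma^{-2|A|}\prod_{u\in A}c_u$. By (4.3) with $v=r$, we have $cZ_r(x')\ge Z_r(x)$, and so $cZ_r(x')\in U$. Independence and (4.1) yield

$$\mu_J(B)\prod_{u\in A}P(c_uZ_u\ge z_u)\le P(cZ_r\in U)\le\gamma^{-2\alpha|A|}\Big(\prod_{u\in A}c_u^\alpha\Big)G_r(U).$$

Divide by $\prod_u c_u^\alpha$ and take the supremum over each $c_u$. This gives (3.4) with $K=\gamma^{-2\alpha}=s^{4\alpha}$. ■

**Proof of Theorem 4.1.** Let $q(x)$ be the probability that the random trace from the output gate is good for $x$. Given that this trace contains $v$, its part below $v$ is a random trace from $v$. A union bound gives

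$$1-q(x)\le\sum_{w<v}\pi_{s,v}(x)\,\pi_{v,w}(x)\,1\{\pi_{v,w}(x)<\gamma\}\le\frac{s^2\gamma}{2}=\frac12 .$$

By (2.3), the $x$-marginal of $\nu_s$ is $q(x)\mu_{I_s}(dx)$. Given the particles, $R_j$ is geometric with mean $1/q(x^j)$. Hence $E\hat p=p$.

The conditional second moment of $R_j$ is $(2-q)/q^2\le6$, where $q=q(x^j)$. By the Cauchy–Schwarz inequality, the conditional mean of $R_iR_j$ is also at most $6$. Thus

$$E[\hat p^{\,2}]\le6\,E[\eta_s(Z_s>b)^2].$$

Interchanging the suprema over $z$ and $c$ shows that $G_s((b,\infty))=p_\alpha\vee\delta$. Part (i) now follows from Proposition 3.1 and Lemma 4.3.

For (ii), take $N=18Ls^{1+8\alpha}$. Generating $R_j$ takes $O(s^2)$ expected operations per particle. By Lemma A.1, one run has expected cost $O_\alpha(s^{3+16\alpha}L^4\log(2sL))$. Under (1.4), its second moment is at most $12D^2(p\vee2^{-L})^2$. Lemma A.2 completes the proof. ■

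We next derive the tail condition from a condition on the inputs. Suppose that, for some $C\ge1$ and every $i$,

$$P(X_i>t)\le Cc^\alpha P(X_i>ct)\qquad\text{for all }t>0,\ c\ge1. \tag{4.4}$$

A Pareto law of index $\alpha$ satisfies this with $C=1$. By Potter's bound [6, Theorem 1.5.6], a tail that is regularly varying with index $-\alpha_0$ satisfies it for every $\alpha>\alpha_0$ and some $C$.

**Corollary 4.4** *Let $Z$ be a multilinear polynomial, given by a monotone arithmetic circuit with $s$ gates, in independent non-negative inputs that satisfy (4.4) with known $C$ and $\alpha$. For every $b$ with $p>0$ and every $0<\varepsilon\le1$, there is an unbiased estimator that satisfies (1.1) and has expected cost*

$$O_\alpha\big(\varepsilon^{-2}C^2s^{5+18\alpha}\ell^4\log(2s\ell)\big).$$

**Proof.** We first remove the constant term. Write the value of each gate as $z+Y$, where $z$ is its constant term, and use

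$$(z+Y)(z'+Y')=zz'+(zY'+z'Y+YY').$$

After vanishing terms are omitted, this gives a monotone circuit of size $O(s)$ for the part of $Z$ without constant term. Subtract the constant from $b$. If the new threshold is negative, then $p=1$. If it is zero, then (1.4) holds with $D=1$. We may therefore assume that $Z$ has no constant term and that $b>0$.

Let $n\le s$ be the number of variables. Multilinearity and non-negativity give

$$\max_iX_i\,\partial_iZ\le Z\le\sum_iX_i\,\partial_iZ,$$

and $\partial_iZ$ is independent of $X_i$. Conditioning on $\partial_iZ$ and applying (4.4), we obtain

$$P(Z>b/c)\le\sum_iP\Big(X_i\partial_iZ>\frac b{nc}\Big)\le C(nc)^\alpha\sum_iP(X_i\partial_iZ>b)\le Cn^{1+\alpha}c^\alpha p .$$

So (1.4) holds with $D=Cs^{1+\alpha}$. Now apply Remark 2.1 and Theorem 4.1. ■

**Remark 4.2** The estimators also produce approximate conditional samples. Each estimator $\hat p$ in Theorems 3.5(ii) and 4.1(ii) is the total mass of a weighted sample whose mean measure is the input law restricted to $\{Z>b\}$. Let $Q$ be this sample normalized to mass one, chosen arbitrarily if $\hat p=0$. For every Borel set $\Gamma$,

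$$\big|E\,Q(\Gamma)-P(X\in\Gamma\mid Z>b)\big|=\big|E[Q(\Gamma)(1-\hat p/p)]\big|\le\varepsilon .$$

A draw from $Q$ is therefore within $\varepsilon$ of the conditional law in total variation.

**Remark 4.3** Our cost grows with $\log(1/p)$, whereas the cost in [14] is bounded in $b$. For a plain regularly varying sum that scheme remains preferable. The gain here is polynomial dependence on the size of the model. The exponents have not been optimized, and we report no numerical experiments.

## 5 Lower bounds

In this section the inputs are iid Pareto variables, with $P(X>x)=x^{-\alpha}$ for $x\ge1$. An *approximation algorithm* receives a monotone arithmetic circuit with $s$ gates and a positive integer $b$. With probability at least $3/4$ it returns a number in $[p/2,2p]$.

The randomized *gap exponential time hypothesis* (Gap-ETH) [13, 23, 8] asserts that there are $\beta>0$ and $\zeta\in(0,1)$ with the following property. No randomized algorithm with running time $O(2^{\beta n})$ distinguishes, with probability $2/3$, satisfiable 3-CNF formulas with $n$ variables and $O(n)$ clauses from those in which every assignment violates at least a fraction $\zeta$ of the clauses.

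We also use a form of the PCP theorem [15]. Consider formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. For some $\zeta'>0$, it is NP-hard to distinguish the satisfiable ones from those in which every assignment violates at least a fraction $\zeta'$ of the clauses.

**Theorem 5.1**

*(i) Assume Gap-ETH. There is $c_0>0$ such that, for every $\alpha\ge1$, no approximation algorithm for multilinear polynomials has expected running time $O\big(s^{c_0\alpha}(\log(2b/p))^{O(1)}\big)$. The implied constants may depend on $\alpha$.*

*(ii) Let $\alpha>0$. Unless $\mathrm{NP}\subset\mathrm{BPP}$, no approximation algorithm for polynomials of degree at most five in each variable has expected running time polynomial in $s$ and $\log(2b/p)$.*

The reductions use only bit operations. They apply to the model of Remark 2.2 as well, if the hardness assumptions are made for that model. The amplification by random tests in part (i) is the standard one from [5].

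**Proof.** We start with an estimate common to both parts. For a constant $M>1$, put

$$\theta\doteq\alpha(1-1/M),\qquad t\doteq e^{Mn/\alpha},\qquad p_0\doteq e^{-Mn}M^{n-1}.$$

Then $EX^\theta=M$ and $t^{-\theta}=e^{-Mn+n}$. The variables $\alpha\log X_i$ are standard exponential, so

$$P(X_1\cdots X_n>t)\ge e^{-Mn}\frac{(Mn)^{n-1}}{(n-1)!}\ge p_0. \tag{5.1}$$

From a formula with $n$ variables we shall construct a polynomial in $2n$ inputs $X_{i,0},X_{i,1}$, and a threshold with $\log b=O_\alpha(n)$. We shall have $p\ge p_0$ if the formula is satisfiable, and $p=o(p_0)$ in the other case.

An approximation algorithm then distinguishes the cases. Run it for $100$ times its expected time bound for $p\ge p_0$, and accept if it halts with output at least $p_0/2$. For large $n$, the error probability is at most $1/4+1/100$.

*Part (i).* Put

$$M\doteq2(\alpha+1)^\alpha,\qquad d\doteq e^{-8n/\alpha},\qquad h\doteq\Big\lceil\frac{8n}{\alpha\zeta}\Big\rceil,\qquad m\doteq\lceil n/d\rceil .$$

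Draw $m$ independent tests, each consisting of $h$ clauses chosen independently and uniformly. For $e\in\{0,1\}^n$, let $V(e)$ be the number of tests whose clauses are all satisfied by $e$. Define

$$Z\doteq\sum_{e\in\{0,1\}^n}V(e)\prod_{i=1}^nX_{i,e_i}.$$

One test involves at most $3h$ variables. Its contribution to $Z$ is a sum over at most $8^h$ assignments to those variables, multiplied by the product of $X_{i,0}+X_{i,1}$ over the other variables. If all these sums are empty, reject the formula. Otherwise $Z$ is multilinear, and we can construct a monotone circuit for it of size

$$s=O(mn8^h)=O\big(n^2e^{25n/(\alpha\zeta)}\big). \tag{5.2}$$

Choose an integer $b\in[mt/2,mt]$. If the formula is satisfiable, some $V(e)$ equals $m$, and (5.1) gives $p\ge p_0$.

In the other case, a fixed assignment passes a test with probability at most $(1-\zeta)^h\le d$. Chernoff's bound gives $P(V(e)\ge6dm)\le2^{-6dm}\le2^{-6n}$. Except with probability $2^{-5n}$ over the tests, we therefore have

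$$Z\le6dm\prod_{i=1}^n(X_{i,0}+X_{i,1}).$$

By considering whether or not $\max(x,y)\ge\alpha\min(x,y)$, one obtains

$$(x+y)^\theta\le e\,(x^\theta+y^\theta)+(\alpha+1)^\alpha\min(x,y)^\theta ,$$

where $e$ now denotes the base of the natural logarithm. The minimum of two inputs is Pareto with index $2\alpha$, and its $\theta$-th moment is at most $2$. Hence $E(X_{i,0}+X_{i,1})^\theta\le(2e+1)M\le7M$. Since $\theta\ge\alpha/2$ and $7e<e^3$, Markov's inequality gives

$$p\le(12d)^\theta\,t^{-\theta}(7M)^n\le12^\alpha M\,e^{-4n}(7e)^n\,p_0\le12^\alpha M\,e^{-n}p_0 .$$

Take $c_0=\beta\zeta/50$. Suppose first that $c_0\alpha\ge1$. By (5.2), constructing the circuit and running the algorithm together take time $n^{O(1)}e^{\beta n/2}=O(2^{\beta n})$. This contradicts Gap-ETH.

If $c_0\alpha<1$, the stated time bound is sublinear in $s$ whenever $b$ and $1/p$ are polynomially bounded in $s$. Such a bound is impossible, because the algorithm has to read a constant fraction of the circuit. To see this, take $b=k^3$ and compare $X_1+\dots+X_k$ with the same sum after a uniformly chosen one of its $k$ coefficients has been changed from $1$ to $b$. In the first case $k^{-3\alpha}\le p\le k^{1-2\alpha}$, and in the second $p=1$.

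*Part (ii).* Take a formula of the kind in the PCP theorem above. For each clause $\mathcal C$, let $Z_{\mathcal C}$ be the sum of $\prod_{i\in\mathcal C}X_{i,e_i}$ over its seven satisfying assignments. Put $Z\doteq\prod_{\mathcal C}Z_{\mathcal C}$. This polynomial has a circuit of size $O(n)$. Counted with multiplicity, it is a sum of at most $2^{5n}$ monomials of the form

$$\prod_{i=1}^nX_{i,0}^{k_i}X_{i,1}^{5-k_i}.$$

Choose an integer $b\in[t^5/2,t^5]$. A satisfying assignment gives the monomial $(\prod_iX_{i,e_i})^5$, and then $p\ge p_0$ by (5.1).

Call the index $i$ *mixed* in a monomial if $1\le k_i\le4$. The unmixed indices define a partial assignment that satisfies every clause containing no mixed index. There are $5n/3$ clauses, and each index belongs to five of them. In the unsatisfiable case, every monomial therefore has at least $\zeta'n/3$ mixed indices.

In the moment of order $\theta/5$ of a monomial, an unmixed index contributes the factor $M$. A mixed index contributes at most $25/(k_i(5-k_i))<7$. Bounding $Z$ by $2^{5n}$ times its largest monomial, we get, for $M\ge7$,

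$$EZ^{\theta/5}\le2^{(\alpha+5)n}M^n(7/M)^{\zeta'n/3}.$$

Markov's inequality yields

$$p\le2^\alpha M\,p_0\,\big[e\,2^{\alpha+5}(7/M)^{\zeta'/3}\big]^n .$$

This is $o(p_0)$ when $M$ is a large enough constant. A polynomial-time approximation algorithm would thus decide an NP-hard problem with bounded error. ■

## Appendix

We count the operations in one run, and then show how to choose $L$ without knowing $p$.

**Lemma A.1** *Suppose that $N\ge\max(s,2)$ and that each $\kappa_v$ can be evaluated in $O(s)$ operations. Then each $\eta_v$ has $O(NL)$ particles in expectation, and the scheme has expected cost $O(s(NL)^2\log(NL))$.*

**Proof.** Write $|\xi_v|$ for the total mass of $\xi_v$. For $t\ge0$, the set of $\omega$ such that $\xi_v(Z_v\ge Z_v(\omega))\le t$ has $\xi_v$-measure at most $t$. Therefore

$$\int\frac{d\xi_v}{T_v}\le\int_0^{|\xi_v|}\frac{dt}{t\vee\delta}\le1+L+\log^+|\xi_v| .$$

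We have $E|\xi_v|\le1$ and $(\log^+x)^2\le x$. So the number $M_v$ of particles, which is conditionally Poisson, satisfies $EM_v^2=O((NL)^2)$.

At an input gate, let $Q$ be a nonincreasing function that maps the uniform law on $(0,1)$ to the law of $Z_v$. Then $P(Z_v\ge Q(t))\ge t$. Draw a Poisson process on $(0,1)$ with intensity $N\,dt/(t\vee\delta)$. Retain the point $t$ with probability

$$\frac{t\vee\delta}{P(Z_v\ge Q(t))\vee\delta},$$

and map it to $Q(t)$. This produces the required process at expected cost $O(NL)$.

At a unary or merge gate, compute the values and weights of the incoming particles, and sort them to obtain $T_v$. Then draw a Poisson number of copies of each. At a unary gate, fill in the missing coordinates independently for each copy. Apart from the sorting, each incoming or outgoing particle costs $O(s)$.

At a join gate, list and sort the values of the $S=M_uM_w$ pairs, and assemble only the pairs that are drawn. By independence, $ES=O((NL)^2)$ and $ES^2=O((NL)^4)$. For $y=(NL)^2$ we have

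$$S\log(2+S)\le S\log(2+y)+S^2/y,$$

so the expected cost of sorting is $O((NL)^2\log(NL))$. Since $s\le N$, this bounds the expected cost at every gate. ■

**Lemma A.2** *Let $p>0$ and $V\ge1$. Suppose that for each integer $L\ge1$ there is a non-negative unbiased estimator of $p$ with second moment at most $V(p\vee2^{-L})^2$ and expected cost at most $WL^4\log(2sL)$. Then for $0<\varepsilon\le1$ there is an unbiased estimator that satisfies (1.1), uses no knowledge of $p$, and has expected cost $O(\varepsilon^{-2}VW\ell^4\log(2s\ell))$.*

**Proof.** Let $Y_{L,\varepsilon}$ be the average of $\lceil V/\varepsilon^2\rceil$ independent copies. Its variance is at most $\varepsilon^2(p\vee2^{-L})^2$.

For $L=1,2,4,\dots$, draw three independent copies of $Y_{L,1/40}$. Stop when all three exceed $2^{-L}$, and let $\Lambda$ be the value of $L$ at that time. Return a fresh copy of $Y_{\Lambda,\varepsilon/2}$.

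If $L\ge\ell$, then $2^{-L}\le p/2$. By Chebyshev's inequality, such a round fails to stop with probability at most $3/400<2^{-7}$. Doubling $L$ multiplies the cost bound by at most $2^5$. Hence $\Lambda$ is almost surely finite, and the expected cost is as stated.

The output is unbiased given $\Lambda$. Markov's inequality gives $P(\Lambda=L)\le(2^Lp)^3$, and so

$$E\big[(p\vee2^{-\Lambda})^2\big]\le p^2+\sum_{L:\,2^L<1/p}2^Lp^3\le3p^2 .$$

The variance of the output is therefore at most $3\varepsilon^2p^2/4$. ■
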